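\documentclass[onecolumn,10pt,journal]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm,dsfont,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand\BC{\mathbb{C}}
\newcommand\BQ{\mathbb{Q}}
\newcommand\BR{\mathbb{R}}
\newcommand\bA{\mathbf{A}}
\newcommand\bB{\mathbf{B}}
\newcommand\CH{\mathcal{H}}
\newcommand\CG{\mathcal{G}}
\newcommand\CO{\mathcal{O}}
\newcommand\CS{\mathcal{S}}
\newcommand\TR{\mathsf{T}}
\DeclareMathOperator\diag{diag}

\begin{document}
\title{Optimal control of subsystems coupled over directed networks:
Block decomposition and lower bounds on Riccati dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how many Riccati equations, and of what dimensions, are
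needed to solve a finite-horizon linear quadratic network control problem
exactly. The coupling matrices may be directed and need not commute with each
other or with the cost weights. We attach integers $k_1,\dots,k_L$ to the
network and obtain the optimal control from $L$ decoupled Riccati equations of
dimensions $k_\ell d_x$, where $d_x$ is the state dimension of a subsystem. We
then prove a matching lower bound. It concerns procedures that integrate,
backward in time, Riccati equations whose coefficients are rational in the
subsystem parameters and in earlier solutions, and that succeed on a parameter
set of positive measure. The bound holds for symmetric commuting couplings in
all subsystem dimensions, for several classes of couplings with distinct
eigenvalues when subsystems have at least two states and two inputs, and for
every network when they have at least $8\max_\ell k_\ell^2$ states and inputs.
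In particular, all $L_{\rm dist}+1$ equations of Gao and Mahajan are necessary
when the coupling matrix is singular and the state weight is positive definite.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
A network of $n$ linear subsystems with $d_x$ states each can be regulated by
solving one Riccati equation of dimension $nd_x$. Since this is expensive for
large $n$, much effort has gone into finding structure that splits the equation
into smaller ones. Examples include spatial invariance~\cite{bamieh} and
mean-field coupling between finitely many types of agents~\cite{arabneydi}.

Gao and Mahajan~\cite{gm} obtained such a splitting for any symmetric coupling
matrix, provided the cost weights are polynomials in that matrix. Their main
theorem uses $L_{\rm dist}+1$ equations of dimension $d_x$, where
$L_{\rm dist}$ counts the distinct non-zero eigenvalues. The journal
version~\cite{gmj} allows any cost weights that share eigenvectors with the
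coupling matrix. Other exact decompositions use common invariant
subspaces~\cite{gc} or simultaneous block diagonalization~\cite{jing,nazerian}.

These results are upper bounds. Even a finest block diagonalization is only
finest among changes of coordinates. It does not exclude a procedure that
solves small equations one after another, as one might try on an acyclic graph,
or that combines their solutions nonlinearly. To our knowledge, no lower bound
against such procedures was known for network control, even in the setting
of~\cite{gm}.

In this paper, we extend the theorem of~\cite{gm} to arbitrary networks and give
conditions under which the extension cannot be improved. The decomposition
combines two known tools, Kalman's observability reduction and the structure
theorem for matrix $*$-algebras~\cite{bachoc}. A related combination appears in
pinning control~\cite{panahi}. The main new result is the matching lower bound.
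Its proof draws on three earlier ideas. Differential Galois theory was used by
Singer~\cite{singer} to decide solvability by equations of lower order.
Computing a Galois group from local transpositions is a classical
method~\cite{harris}. Helton, Klep and Vol\v{c}i\v{c}~\cite{hkv} proved that an
irreducible matrix pencil has an irreducible determinant when evaluated on
sufficiently large generic matrices, and we borrow their use of extra dimensions
to realize products of coefficients. We need more than irreducibility, and our
matrices are constrained to be Hamiltonian, so we give separate proofs.

\subsection{Contributions of this paper}
The contributions are as follows.
\begin{itemize}
\item For any real coupling matrices, any positive semi-definite state weight
and any positive definite control weight, the optimal control is given by $L$
decoupled Riccati equations of dimensions $k_1d_x,\dots,k_Ld_x$
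(Theorem~\ref{thm:upper}). This contains \cite[Theorem~1]{gm}.
\item Under any one of conditions (C1)--(C3) of Section~\ref{sec:freq}, we find
all lists of dimensions with which a Riccati scheme
(Definition~\ref{def:scheme}) can compute the optimal gain on a parameter set of
positive measure. They are obtained by grouping and enlarging the equations of
Theorem~\ref{thm:upper} (Theorem~\ref{thm:lower}). Condition (C1) covers the
model of~\cite{gm} in all dimensions. Condition (C3) covers every network once
the subsystems are large enough.
\item We characterize the networks for which schemes with equations of dimension
$d_x$ suffice in all subsystem dimensions (Corollary~\ref{cor:iff}).
\item We treat subsystems with different dynamics, a direction left open
in~\cite{gm}. For identity cost weights, a bounded number of types and a coupling
of bounded rank give a total dimension bounded independently of $n$. If instead
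each node of a connected graph has its own free parameters, with at least two
states and two inputs, every scheme needs an equation of dimension at least
$nd_x$.
\end{itemize}

\subsection{Notations and definitions}
We write $A^\TR$, $\bar A$ and $A^*$ for the transpose, conjugate and conjugate
transpose of $A$, and $\otimes$ for the Kronecker product. The $e_i$ are the
standard basis vectors and $\mathds 1$ is the vector of ones. A Riccati equation
has \emph{dimension} $N$ if its unknown is an $N\times N$ matrix, possibly
complex. A matrix has \emph{simple spectrum} if its eigenvalues are distinct.

\section{System model and problem formulation}
\subsection{System model}
Let $M_1,\dots,M_m\in\BR^{n\times n}$ be arbitrary coupling matrices, and put
$M_0=I$. Subsystem $i$ has state $x_i\in\BR^{d_x}$, input $u_i\in\BR^{d_u}$ and
dynamics
\[
 \dot x_i=\sum_{p=0}^m\sum_{j=1}^n[M_p]_{ij}(A_px_j+B_pu_j).
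\]
For the stacked vectors $x$ and $u$, this reads
\begin{equation}\label{eq:dyn}
 \dot x=\sum_{p=0}^m(M_p\otimes A_p)x+\sum_{p=0}^m(M_p\otimes B_p)u .
\end{equation}
The dynamics of~\cite{gm} correspond to $m=1$ and $M_1=M_1^\TR$. Taking $m>1$
allows several layers of coupling and non-identical subsystems.

\subsection{System performance and control objective}
\begin{problem}\label{prob}
Subject to~\eqref{eq:dyn}, minimize
\[
 J(u)=\int_0^T\bigl[x^\TR(G\otimes Q)x+u^\TR(H\otimes R)u\bigr]dt
      +x(T)^\TR(G\otimes Q_T)x(T).
\]
\end{problem}

\subsection{Assumptions on the model}
Throughout the paper we assume the following.
\begin{enumerate}
\item[\textbf{(A1)}] $G,H\in\BR^{n\times n}$ are symmetric, $G\succeq0$,
$G\ne0$ and $H\succ0$.
\item[\textbf{(A2)}] $Q,Q_T,R$ are symmetric, $Q,Q_T\succeq0$ and $R\succ0$.
\end{enumerate}
We call $(M_1,\dots,M_m,G,H)$ the \emph{network}. The \emph{parameter} $\theta$
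is the list of independent entries of the real matrices $A_p,B_p,Q,Q_T,R$.
Problem~\ref{prob} has a unique optimal feedback $u=-K(t)x$, and we call $K$ the
\emph{optimal gain}.

\subsection{Riccati schemes}
Let $\tau=T-t$, and let a prime on a function denote $d/d\tau$. The general
Riccati equation of dimension $N$ is
\[
 X'=\Lambda_{21}+\Lambda_{22}X-X\Lambda_{11}-X\Lambda_{12}X,\qquad X(0)=X_0 .
\]
It is solved by
\begin{equation}\label{eq:radon}
 X=(\Phi_{21}+\Phi_{22}X_0)(\Phi_{11}+\Phi_{12}X_0)^{-1},
 \qquad \Phi'=\Lambda\Phi,\quad\Phi(0)=I_{2N},
\end{equation}
where $\Lambda=[\Lambda_{ij}]$. We let a procedure that solves this equation use
all of $\Phi$, which can only strengthen a lower bound.

\begin{definition}\label{def:scheme}
Fix the network and $(d_x,d_u)$. A \emph{Riccati scheme} is a finite sequence of
steps. Each step is either
\begin{enumerate}
\item an \emph{equation of dimension $N$}, which returns the matrix $\Phi$
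of~\eqref{eq:radon} for a $2N\times2N$ matrix $\Lambda$, or
\item a \emph{quadrature}, which returns $\int_0^\tau f$.
\end{enumerate}
Here $f$ and the entries of $\Lambda$ are fixed rational expressions, with
complex coefficients, in $\tau$, $\theta$ and the results of earlier steps. The
\emph{type} of the scheme is the list $(N_1,\dots,N_r)$ of the dimensions of its
equations. The scheme \emph{computes the gain at $\theta$} if its expressions
are defined and analytic at $\tau=0$, and every entry of $K$ is algebraic over
the field generated over $\BC$ by $\tau$ and the results of the steps.
\end{definition}

\subsection{Some remarks on Riccati schemes}
The coefficients of a scheme may depend on the network in any way, so all
computation on the graph is free. Quadratures and algebraic post-processing are
also free. The equations may be complex, non-symmetric and time-varying, and may
depend on earlier solutions. Some restriction on the dependence on $\theta$ is
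unavoidable if the individual dimensions are to be bounded. Otherwise one could
diagonalize the full $2nd_x\times2nd_x$ Hamiltonian matrix in advance and then
solve only scalar equations.

\section{Block decomposition of the system}
\subsection{Block decomposition of the network}
Put $\tilde M_p=H^{1/2}M_pH^{-1/2}$ and $\tilde G=H^{-1/2}GH^{-1/2}$. Let
$\CO\subseteq\BC^n$ be the smallest subspace that contains the range of
$\tilde G$ and is invariant under every $\tilde M_p^\TR$. Let $\Pi$ be the
orthogonal projection onto $\CO$. The \emph{compressed matrices} are
$\Pi\tilde M_p|_\CO$ and $\tilde G|_\CO$.

Split $\CO$ into an orthogonal sum of minimal subspaces invariant under the
compressed matrices and their adjoints. Let the columns of $V_\alpha$ be an
orthonormal basis of the $\alpha$-th subspace. The tuple formed by
$M_p^\alpha=V_\alpha^*\tilde M_pV_\alpha$ and
$G^\alpha=V_\alpha^*\tilde GV_\alpha$ is called a \emph{block}. Each subspace is
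invariant under $\tilde M_p^\TR$ and $\tilde G$, so
\begin{equation}\label{eq:int}
 V_\alpha^*\tilde M_p=M_p^\alpha V_\alpha^*,\qquad
 \tilde G=\sum_\alpha V_\alpha G^\alpha V_\alpha^*,\qquad
 \Pi=\sum_\alpha V_\alpha V_\alpha^* .
\end{equation}
By the structure theorem for matrix $*$-algebras~\cite{bachoc}, the blocks are
unique up to order and unitary equivalence. Moreover, a direct sum of
inequivalent blocks generates, together with its adjoints, all block-diagonal
matrices of that shape.

Since the data are real, the conjugate of a block is again equivalent to a
block. We call a block \emph{self-conjugate} if it is equivalent to its
conjugate. Put two blocks in the same class if one is equivalent to the other or
to its conjugate. Let $L$ be the number of classes and choose representatives
$(M_p^\ell,G^\ell)$ of sizes $k_\ell$, $\ell=1,\dots,L$. Put
$\kappa=\max_\ell k_\ell$. We choose the bases $V_\alpha$ so that each block
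equals a representative or its conjugate. The \emph{reduced network}
$(\hat M_p,\hat G)$ is the direct sum of the representatives and of the
conjugates of those that are not self-conjugate.

\begin{lemma}\label{lem:inv}
Let $(M_p,G)$ stand for any direct sum of blocks, with repetitions allowed.
\begin{enumerate}
\item No non-zero subspace of $\ker G$ is invariant under all $M_p$. In
particular, $G^\ell\ne0$.
\item If subspaces $X,Y$ satisfy
\begin{equation}\label{eq:four}
 M_pX\subseteq X,\qquad M_p^*Y\subseteq Y,\qquad GX\subseteq Y\subseteq X
\end{equation}
for all $p$, then $X=Y$, and this space is invariant under all $M_p$, $M_p^*$
and $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
The space $\CO$ is spanned by the images of the range of $\tilde G$ under words
in the $\tilde M_p^\TR$. After projecting, each block is spanned by the images
of the range of $G^\alpha$ under words in the $M_p^{\alpha*}$. The same then
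holds for a direct sum, and taking orthogonal complements gives 1).

For 2), the space $X\cap Y^\perp$ is invariant under all $M_p$. If $z$ belongs
to it, then $Gz\in Y$, so $z^*Gz=0$ and hence $Gz=0$. By 1), $X\cap Y^\perp=0$.
Therefore $X=Y$.
\end{proof}

\subsection{Block decomposition of the dynamics and the cost}
Define $x^\alpha=(V_\alpha^*H^{1/2}\otimes I)x$,
$u^\alpha=(V_\alpha^*H^{1/2}\otimes I)u$ and
$\breve u=((I-\Pi)H^{1/2}\otimes I)u$. Put
$\bA^\alpha=\sum_pM_p^\alpha\otimes A_p$ and
$\bB^\alpha=\sum_pM_p^\alpha\otimes B_p$.

\begin{proposition}\label{prop:dec}
The block states satisfy
$\dot x^\alpha=\bA^\alpha x^\alpha+\bB^\alpha u^\alpha$, and
\begin{align*}
 x^*(G\otimes Q)x&=\sum_\alpha x^{\alpha*}(G^\alpha\otimes Q)x^\alpha,\\
 u^*(H\otimes R)u&=\breve u^*(I\otimes R)\breve u
   +\sum_\alpha u^{\alpha*}(I\otimes R)u^\alpha .
\end{align*}
The first identity also holds with $Q_T$ in place of $Q$.
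\end{proposition}
\begin{proof}
Multiply~\eqref{eq:dyn} by $V_\alpha^*H^{1/2}\otimes I$ and use the first
identity in~\eqref{eq:int}. The other two identities in~\eqref{eq:int} give the
costs.
\end{proof}

\subsection{The frequencies of the blocks}\label{sec:freq}
For any block, or direct sum of blocks, define the Hamiltonian matrix
\begin{equation}\label{eq:ham}
 \CH(\theta)=\begin{bmatrix}\bA&-\bB(I\otimes R^{-1})\bB^\sharp\\
 -G\otimes Q&-\bA^\sharp\end{bmatrix},\qquad
 \bA^\sharp=\sum_pM_p^*\otimes A_p^\TR,\quad
 \bB^\sharp=\sum_pM_p^*\otimes B_p^\TR .
\end{equation}
This makes sense for complex $\theta$, and $\sharp$ is the adjoint for real
$\theta$. We write $\CH^\ell$ for block $\ell$ and $\hat\CH$ for the reduced
network. The \emph{frequency space} $W_\ell\subset\BC$ is the $\BQ$-span of the
differences of eigenvalues of $\CH^\ell(\theta)$.

The lower bound needs one of the following conditions.
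\begin{enumerate}
\item[\textbf{(C1)}] Every block is real and of size one.
\item[\textbf{(C2)}] $d_x,d_u\ge2$, and one of the following holds:
(i) $m=1$ and $\hat M_1$ has simple spectrum;
(ii) $\hat G\succ0$ and some linear combination of the $\hat M_p$ has simple
spectrum;
(iii) $m=1$, $\hat G=I$ and $\hat M_1+\hat M_1^*$ has simple spectrum.
\item[\textbf{(C3)}] $d_x,d_u\ge8\kappa^2$.
\end{enumerate}
Condition (C1) holds whenever $M_1,\dots,M_m,G,H$ are symmetric and commute. If
a combination of the $M_p$ has simple spectrum, so does the same combination of
the $\hat M_p$. Hence (C2) covers every single directed coupling matrix with
distinct eigenvalues, for all $G$ and $H$, when $d_x,d_u\geq2$.

Let $\Bbbk\subset\BC$ be a countable field containing the entries of the blocks
and their conjugates. Call $\theta$ \emph{$\Bbbk$-generic} if its entries are
algebraically independent over $\Bbbk$. Almost every real $\theta$ is
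$\Bbbk$-generic. Let $\Gamma$ be the group of field automorphisms of $\BC$ that
fix $\Bbbk(\theta)$ pointwise. It permutes the eigenvalues of each $\CH^\ell$,
and so it acts linearly on each $W_\ell$.

\begin{proposition}\label{prop:gal}
Suppose one of \textup{(C1)--(C3)} holds and $\theta$ is $\Bbbk$-generic. Then
each $\CH^\ell(\theta)$ has simple spectrum, and:
\begin{enumerate}
\item[\textbf{(P1)}] $W_\ell$ is irreducible under $\Gamma$, and
$\dim_\BQ W_\ell\ge k_\ell d_x$.
\item[\textbf{(P2)}] The orbit of each non-zero $w\in W_\ell$ has at least
$2k_\ell d_x$ elements.
\item[\textbf{(P3)}] Each non-zero $w\in W_\ell$ is moved by some
$\sigma\in\Gamma$ that fixes every $W_h$, $h\neq\ell$, pointwise.
\end{enumerate}
\end{proposition}
The proof is given in the Appendix.

\section{The main results: Synthesis of the optimal strategy and its minimality}
\subsection{Synthesis}
\begin{theorem}\label{thm:upper}
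For $\ell=1,\dots,L$, let $P^\ell$ solve the Riccati equation of dimension
$k_\ell d_x$
\begin{equation}\label{eq:ric}
 -\dot P^\ell=\bA^{\ell*}P^\ell+P^\ell\bA^\ell
 -P^\ell\bB^\ell(I\otimes R^{-1})\bB^{\ell*}P^\ell+G^\ell\otimes Q,
 \qquad P^\ell(T)=G^\ell\otimes Q_T,
\end{equation}
and put $K^\ell=(I\otimes R^{-1})\bB^{\ell*}P^\ell$. Let $K^\alpha=K^\ell$ if
block $\alpha$ equals representative $\ell$, and $K^\alpha=\overline{K^\ell}$ if
it equals its conjugate. Under \textup{(A1)} and \textup{(A2)}, the optimal
control for Problem~\ref{prob} is
\begin{equation}\label{eq:opt}
 u(t)=-\sum_\alpha(H^{-1/2}V_\alpha\otimes I)K^\alpha(t)x^\alpha(t).
\end{equation}
\end{theorem}
\begin{proof}
Allow complex controls, with the Hermitian extension of $J$. For real $x(0)$,
this cost is strictly convex and invariant under conjugation, so its minimizer
is real. The map $u\mapsto((u^\alpha)_\alpha,\breve u)$ is a bijection, with
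$\breve u$ ranging over $\CO^\perp\otimes\BC^{d_u}$. By
Proposition~\ref{prop:dec}, these components can be optimized separately. The
optimal $\breve u$ is zero. Each $u^\alpha$ solves a standard linear quadratic
problem, whose Riccati equation is~\eqref{eq:ric} or its conjugate. Hence
$u^\alpha=-K^\alpha x^\alpha$, and inverting the bijection gives~\eqref{eq:opt}.
\end{proof}

\begin{remark}\label{rem:gm}
In~\cite{gm}, $M_1=M$ is symmetric, $G=q(M)$ and $H=r(M)$. The blocks are then
the pairs $(\lambda,q(\lambda)/r(\lambda))$, where $\lambda$ runs over the
eigenvalues with $q(\lambda)>0$, and~\eqref{eq:opt} is the control law of
\cite[Theorem~1]{gm}. In the setting of~\cite{gmj}, eigenvalue triples
$(\lambda,q,r)$ with the same $\lambda$ and the same ratio $q/r$ share one
equation.
\end{remark}

\begin{remark}\label{rem:scheme}
Equation~\eqref{eq:ric} is solved by~\eqref{eq:radon} with $\Lambda=-\CH^\ell$,
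and $\overline{P^\ell}=(P^\ell)^\TR$. Thus Theorem~\ref{thm:upper} gives a scheme
of type $(k_1d_x,\dots,k_Ld_x)$. It uses no quadratures, and its post-processing
is rational.
\end{remark}

\subsection{Minimality}
\begin{theorem}\label{thm:lower}
Suppose \textup{(A1)}, \textup{(A2)} and one of \textup{(C1)--(C3)} hold.
\begin{enumerate}
\item A Riccati scheme of type $(N_1,\dots,N_r)$ that computes the gain on a set
of parameters of positive measure exists if and only if $\{1,\dots,L\}$ can be
partitioned into sets $\CS_1,\dots,\CS_r$, possibly empty, with
\begin{equation}\label{eq:pack}
 d_x\sum_{\ell\in\CS_j}k_\ell\le N_j,\qquad j=1,\dots,r.
\end{equation}
In that case there is such a scheme that computes the gain at every $\theta$.
\item For almost every $\theta$, the following holds. Take real symmetric
Riccati equations of dimensions $N_1,\dots,N_r$ with arbitrary constant
coefficients. If the entries of $K$ are algebraic over the field generated over
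$\BC$ by $\tau$ and the entries of their solutions, then
$\sum_jN_j\ge d_x\sum_\ell k_\ell$.
\end{enumerate}
\end{theorem}

The proof uses the following facts of Picard--Vessiot theory
\cite[Chapter~1]{vdps}. Let $F$ be a differential field with
$\BC\subseteq F\subseteq\BC((\tau))$. Let $E\subseteq\BC((\tau))$ be generated
over $F$ by a fundamental matrix $\Phi$ of a linear system with coefficients in
$F$.
\begin{itemize}
\item The differential automorphisms of $E$ over $F$ act by $\Phi\mapsto\Phi g$,
and the matrices $g$ form a linear algebraic group $\CG$ over $\BC$.
\item The intermediate differential fields are the fixed fields of the closed
subgroups. The fixed field of the identity component $\CG^0$ consists of the
elements of $E$ that are algebraic over $F$.
\item If $0\ne y\in E$ and $y'/y\in F$, then $\CG$ acts on $y$ by an algebraic
character.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
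If~\eqref{eq:pack} holds, take as the $j$-th matrix $\Lambda$ the direct sum of
the $-\CH^\ell$, $\ell\in\CS_j$, padded with zeros. By Remark~\ref{rem:scheme},
this scheme computes the gain at every $\theta$.

For the lower bounds, let $\Bbbk$ be as in Section~\ref{sec:freq}. For part 1),
enlarge it to contain the coefficients of the given scheme. Fix a
$\Bbbk$-generic $\theta$, chosen in part 1) so that the scheme computes the gain
there. Let $\Gamma$ act on $\BC((\tau))$ coefficient by coefficient. This action
commutes with $d/d\tau$, and $\sigma(e^{w\tau})=e^{\sigma(w)\tau}$. The Taylor
coefficients of each $K^\ell$, and of the result of each step, lie in
$\Bbbk(\theta)$. So $\Gamma$ fixes these functions.

\emph{Step 1: The gain contains all frequencies.}
Let $D_\ell$ be the differential field generated over $\BC$ by the entries of
$K^\ell$. It is $\Gamma$-invariant. We claim that $e^{w\tau}$ is algebraic over
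$D_\ell$ for every $w\in W_\ell$.

Let $w_1,\dots,w_a$ be a $\mathbb Z$-basis of the group generated by the
differences of eigenvalues of $\CH^\ell$. The matrix $\CH^\ell$ is
diagonalizable, and scalar factors of $\Phi$ cancel in~\eqref{eq:radon}. Hence
$D_\ell\subseteq\BC(e^{w_1\tau},\dots,e^{w_a\tau})$. The group of the latter
field over $\BC$ is the torus $(\BC^\times)^a$. The fixed field of any closed
subgroup is generated by monomials in the $e^{w_i\tau}$, so $D_\ell$ is
generated by such monomials.

The derivative $(K^\ell)'(0)$ is a rational function of $\theta$. When $Q_T=0$
and $B_p=0$ for $p\geq1$, it equals $G^\ell\otimes R^{-1}B_0^\TR Q$, so it is not
identically zero. By genericity, $K^\ell$ is not constant. Thus $D_\ell$ contains
$e^{w\tau}$ for some non-zero $w\in W_\ell$. It then contains
$e^{\sigma(w)\tau}$ for all $\sigma\in\Gamma$. These $\sigma(w)$ span $W_\ell$ by
(P1), and the claim follows.

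By~\eqref{eq:opt},
$K^\alpha=(V_\alpha^*H^{1/2}\otimes I)K(H^{-1/2}V_\alpha\otimes I)$, and each
representative is equivalent to some block $\alpha$. So the entries of $K^\ell$
are $\BC$-linear combinations of those of $K$. Consequently, if the entries of
$K$ are algebraic over a differential field containing $\BC$, then so is
$e^{w\tau}$ for every $w\in W_1+\dots+W_L$.

\emph{Step 2: Proof of part 2).}
By (P3), the sum of the $W_\ell$ is direct. Exponentials with $\BQ$-independent
exponents are algebraically independent over $\BC(\tau)$. So, by Step~1 and
(P1), the field in part 2) has transcendence degree at least
$d_x\sum_\ell k_\ell$ over $\BC(\tau)$. On the other hand, the matrix $\Lambda$
of a real symmetric equation of dimension $N$ has eigenvalues
$\pm\eta_1,\dots,\pm\eta_N$. Its solution has entries in
$\BC(\tau,e^{\eta_1\tau},\dots,e^{\eta_N\tau})$. The transcendence degree is
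therefore at most $\sum_jN_j$.

\emph{Step 3: The frequencies added by one step.}
Let $F_0=\BC(\tau)$, and let $F_i$ be generated over $F_{i-1}$ by the result of
step $i$. These are $\Gamma$-invariant differential fields. Put
\[
 U_i=\{w\in\BC: e^{w\tau}\text{ is algebraic over }F_i\}.
\]
These are $\Gamma$-invariant $\BQ$-spaces, and $U_0=0$. We claim that a
quadrature gives $U_i=U_{i-1}$. We also claim that, for an equation of dimension
$N$, the quotient $U_i/U_{i-1}$ embeds $\Gamma$-equivariantly in a $\BQ$-space
spanned by a $\Gamma$-invariant set $\mathcal D$ of at most $2N$ vectors.

Let $\CG\subseteq GL_{2N}(\BC)$ be the group of $F_i$ over $F_{i-1}$, and let
$\mathcal X$ be the character group of $\CG^0$ tensored with $\BQ$. Let
$w\in U_i$. Differentiating the monic minimal polynomial of $e^{w\tau}$, of
degree $q$ say, shows that its constant term $c$ satisfies $c'=qwc$. Hence
$e^{qw\tau}\in F_i$. Send $w$ to $1/q$ times the character by which $\CG^0$ acts
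on $e^{qw\tau}$. This defines a $\BQ$-linear map $U_i\to\mathcal X$ with kernel
$U_{i-1}$.

Let $\mathcal D\subset\mathcal X$ be the set of determinants of the composition
factors of $\BC^{2N}$ under $\CG^0$. It has at most $2N$ elements, and we check
that it spans $\mathcal X$. The kernel of the action on the sum of the factors
is unipotent, so all characters factor through the image, which is connected and
reductive. A character of the image is determined by its restriction to the
central torus. That torus acts faithfully, and by a scalar on each factor, so
these scalars generate its character group. The determinants restrict to
positive powers of these scalars. Hence $\mathcal D$ spans $\mathcal X$.

Since $\sigma\Phi=\Phi$, conjugation by $\sigma\in\Gamma$ sends the automorphism
with matrix $g$ to the automorphism with matrix $\sigma(g)$. So $\CG$ and $\CG^0$
are invariant under the entrywise action of $\Gamma$, and $\Gamma$ acts on
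characters by $(\sigma\chi)(\sigma(g))=\sigma(\chi(g))$. The map
$U_i\to\mathcal X$ is equivariant for this action. Also, $\sigma$ takes a
composition series to a composition series, so $\mathcal D$ is invariant by the
Jordan--H\"older theorem. This proves the second claim. A quadrature is the
system with $\Lambda=\left[\begin{smallmatrix}0&f\\0&0\end{smallmatrix}\right]$.
Its group is unipotent, so $\mathcal X=0$, which proves the first claim.

\emph{Step 4: Counting orbits.}
By Step~1, each $W_\ell$ lies in the last $U_i$. Assign $\ell$ to the first step
$i$ with $W_\ell\subseteq U_i$. By (P1), $W_\ell\cap U_{i-1}=0$. So this step is
an equation, and $W_\ell$ embeds equivariantly in its space $\mathcal X$. Let
$\CS_j$ be the set of indices assigned to the $j$-th equation.

Fix $j$. The group $\Gamma$ acts on $\mathcal X$ through a finite group of
permutations of $\mathcal D$. Maschke's theorem therefore gives equivariant
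surjections $\pi_\ell\colon\mathcal X\to W_\ell$ for $\ell\in\CS_j$. For each
such $\ell$, choose an orbit in $\mathcal D$ on which $\pi_\ell$ is non-zero.
Suppose the orbit $O$ is chosen by the indices in a non-empty set $\CS$, and let
$h\in\CS$ have the largest $k_h$.

For $\chi\in O$, the orbit of the tuple $(\pi_\ell\chi)_{\ell\in\CS}$ has at most
$|O|$ elements, and all coordinates are non-zero. By (P2), coordinate $h$ takes
at least $2k_hd_x$ values on this orbit. By (P3), each other coordinate can be
changed while the rest stay fixed. Hence
\[
 |O|\ge2^{|\CS|-1}\cdot2k_hd_x\ge2d_x\sum_{\ell\in\CS}k_\ell .
\]
Summing over the chosen orbits and using $|\mathcal D|\le2N_j$
gives~\eqref{eq:pack}.
\end{proof}

\begin{corollary}\label{cor:gm}
In the setting of~\cite{gm}, let $M$ be singular and $G\succ0$. For all
$d_x,d_u\ge1$, a scheme with equations of dimension at most $d_x$ that computes
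the gain on a set of positive measure has at least $L_{\rm dist}+1$ equations of
dimension exactly $d_x$.
\end{corollary}
\begin{proof}
By Remark~\ref{rem:gm}, (C1) holds and $L=L_{\rm dist}+1$. Now
apply~\eqref{eq:pack}.
\end{proof}

\begin{corollary}\label{cor:iff}
For a network satisfying \textup{(A1)}, the following are equivalent.
\begin{enumerate}
\item For every $(d_x,d_u)$, some scheme with equations of dimension at most
$d_x$ computes the gain at every $\theta$.
\item The compressed matrices are normal and commute.
\end{enumerate}
\end{corollary}
\begin{proof}
Statement 2) is equivalent to $\kappa=1$, which implies 1) by
Theorem~\ref{thm:upper}. Conversely, assume 1) and take $d_x=d_u=8\kappa^2$.
Then (C3) holds, and~\eqref{eq:pack} gives $\kappa=1$.
\end{proof}

\subsection{Remarks on the scope of the lower bound}
\begin{remark}\label{rem:counter}
Some condition like (C1)--(C3) is necessary. Let $d_x=d_u=m=1$, $G=H=I$ and
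$M_1=Z\oplus Z^\TR$, where $Z=e_2e_1^\TR+2e_3e_2^\TR\in\BR^{3\times3}$. The
blocks are $Z$ and $Z^\TR$. They are inequivalent, because $Z$ has norm $1$ on
$\ker Z^\TR$ while $Z^\TR$ has norm $2$ on $\ker Z$. So $k_1=k_2=3$. However,
replacing $Z$ by $Z^\TR$ only transposes $\bA$ and $F$ in
identity~\eqref{eq:return} of the Appendix, where $Q$ is to be replaced by
$Q/R$. The two Hamiltonian matrices thus have the same eigenvalues, and a scheme
of type $(3)$ computes the gain.
\end{remark}

\begin{remark}
Theorem~\ref{thm:lower} concerns the exact finite-horizon gain. It says nothing
about running times, approximate solutions or special parameter families of
measure zero.
\end{remark}

\section{Illustrative examples}
In this section, ``every scheme'' means every Riccati scheme that computes the
gain on a set of positive measure.

\subsection{Directed ring and directed path}
Let $m=1$, $G=H=I$ and $d_x,d_u\ge2$. For the directed ring, $M_1$ is the cyclic
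shift and the blocks are the $n$-th roots of unity. So $\lfloor n/2\rfloor+1$
equations of dimension $d_x$ suffice, and by (C2)(i) no fewer do.

Now delete one edge, so that $M_1=\sum_{i<n}e_{i+1}e_i^\TR$. Then
$I-M_1M_1^\TR=e_1e_1^\TR$, and multiplying by powers of $M_1$ and $M_1^\TR$ gives
all $e_ie_j^\TR$. There is a single block, of size $n$. The eigenvalues
$2\cos(j\pi/(n+1))$ of $M_1+M_1^\TR$ are distinct, so (C2)(iii) holds. Every
scheme therefore contains an equation of dimension at least $nd_x$, although the
dynamics are triangular.

\subsection{Laplacian coupling with a broadcast signal}
Let $\mathcal L$ be the Laplacian of a connected undirected graph with positive
weights, and take $m=1$, $M_1=\mathcal L+\mathds 1c^\TR$, $G=\mathcal L$ and
$H=I$. Every node then receives the same weighted sum, with arbitrary weights
$c\in\BR^n$. Here $\CO=\mathds 1^\perp$, and the blocks are $(\lambda,\lambda)$
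for the non-zero eigenvalues $\lambda$ of $\mathcal L$. One equation of dimension
$d_x$ for each distinct $\lambda$ is sufficient, and by (C1) this is minimal.

Suppose $\mathcal L$ has simple spectrum and $c$ is orthogonal to none of its
eigenvectors. A non-zero subspace invariant under $M_1$, $M_1^\TR$ and $G$ then
contains an eigenvector of $\mathcal L$, hence $\mathds 1$, hence $c$, and so it
is the whole space. Thus unitary block diagonalization of $(M_1,G)$ alone gives
no reduction in this example.

\subsection{Subsystems with different dynamics}
Let $G=H=I$, and let the subsystems be of $\nu$ types, each with its own local
and coupling parameters, on a graph with matrix $M$. This is~\eqref{eq:dyn} with
coupling matrices $E_a$ and $E_aM$, where $E_a$ is the diagonal projection onto
the nodes of type $a$. The parameters $A_0$ and $B_0$ are then redundant.

Let $M$ have rank $\varrho$. The ranges of the matrices $E_aM$ and $E_aM^\TR$
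span a subspace of dimension at most $2\nu\varrho$, invariant under the coupling
matrices and their adjoints. On its orthogonal complement $M$ vanishes, which
leaves at most $\nu$ classes of size one. Hence
$\sum_\ell k_\ell\le\nu(2\varrho+1)$ for all $n$.

If $\nu=n$ and the graph is weakly connected, the matrices $E_a$, $E_aME_b$ and
their adjoints generate all $n\times n$ matrices. For $d_x,d_u\ge2$, (C2)(ii)
holds with the combination $\sum_aaE_a$. So every scheme contains an equation of
dimension at least $nd_x$. This is true even for the rank-one mean-field coupling
$M=\frac1n\mathds 1\mathds 1^\TR$.

\section{Conclusion}
Normalizing the control weight, discarding the part of the network that the cost
cannot observe, and splitting the rest into blocks solves the finite-horizon
problem on any network. Under (C1), (C2) or (C3), no Riccati scheme improves on
the resulting equations. In particular, the decomposition is minimal for every
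network once the subsystems are large enough.

Two questions remain open: 1) the minimal dimensions when none of (C1)--(C3)
holds, for example for general directed networks of single-input subsystems,
where Remark~\ref{rem:counter} shows that the answer can differ; and 2) the
corresponding bounds for algebraic Riccati equations.

\appendix[Proof for Proposition~\ref{prop:gal}]
\subsection{Preliminary properties of the Hamiltonian matrices}
For $\Bbbk$-generic $\theta$, the field $\Bbbk(\theta)$ is a field of rational
functions, and $\Gamma$ induces on the eigenvalues the Galois group of the
characteristic polynomials over this field. Consider a loop of complex
parameters along which each $\CH^\ell$ has simple spectrum. Analytic
continuation along it preserves all algebraic relations among the eigenvalues, so
it gives an element of this Galois group. It is therefore enough to construct
suitable loops.

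We set $R=I$. For a pair $\delta=(d_x,d_u)$ of positive integers, let
$\Theta(\delta)$ be the space of complex $(A_p,B_p,Q)$ with $Q=Q^\TR$. We omit
block superscripts when the block is fixed. In this appendix, primes are labels
and not derivatives. Put
$\Omega=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. Three facts
follow from~\eqref{eq:ham}.
\begin{enumerate}
\item[\textbf{(H1)}] The conjugate block has Hamiltonian matrix
$-\Omega\CH^\TR\Omega^{-1}$, and so it has the opposite eigenvalues. Thus the
spectra of $\hat\CH$ and of self-conjugate blocks are symmetric under
$s\mapsto-s$.
\item[\textbf{(H2)}] For real $\theta$, the matrix $\Omega\CH$ is Hermitian.
Hence, if $\CH x=\mu x$, then $x^*\Omega$ is a left eigenvector for $-\bar\mu$.
\item[\textbf{(H3)}] For real $\theta$ and $\omega$, with $i\omega$ not an
eigenvalue of $\bA$, a Schur complement gives
\begin{equation}\label{eq:return}
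 \det(i\omega-\CH)=\pm|\det(i\omega-\bA)|^2\det\bigl(I+F^*(G\otimes Q)F\bigr),
 \qquad F=(i\omega-\bA)^{-1}\bB,
\end{equation}
where the sign depends only on the size of $\bA$.
\end{enumerate}

Call $\delta$ \emph{regular} if (R1) $\hat\CH$ has simple spectrum at some point
of $\Theta(\delta)$, and (R2) the pair $(\hat\bA,\hat G\otimes I)$ is observable
at some point. Both properties then hold outside a proper algebraic subset. So
does controllability of $(\hat\bA,\hat\bB)$, since it holds when $(A_0,B_0)$ is
controllable and the other parameters vanish.

\begin{lemma}\label{lem:reg}
Under \textup{(i)}, \textup{(ii)} or \textup{(iii)} of \textup{(C2)}, every pair
is regular. For any network, every pair with $d_x,d_u\ge4\kappa^2$ is regular.
\end{lemma}
\begin{proof}
\emph{Property (R2).} This is clear if $\hat G\succ0$. If $m=1$, take $A_0=0$
and $A_1=I$, and use Lemma~\ref{lem:inv}.

For $d_x\ge4\kappa^2$, it suffices to treat one block, of size $k$. Take
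$\bA=\sum_aY_a\otimes e_{a+1}e_a^\TR$, with indices modulo $d_x$ and with $Y_a$
in the span of the $M_p$. Observability means that, for each $a$, the matrices
$GY_{a+r-1}\cdots Y_a$, $r\ge0$, have no common kernel. This is a Zariski-open
condition for each $a$, so we may treat one $a$. We choose $Y_a,Y_{a+1},\dots$
successively among the matrices $M_p+cI$, where $c$ makes them all invertible. By
Lemma~\ref{lem:inv}, any non-zero subspace is mapped outside $\ker G$ by some
word of length less than $k$ in these matrices. Apply this to the current image
of the common kernel. Appending the word lowers the dimension of the kernel, so
at most $k^2$ factors remove it.

\emph{Property (R1) under (i) or (ii).} Let $\sum_{p\geq1}c_p\hat M_p$ have
simple spectrum. Take all $B_p=0$, take $A_p=c_pI$ for $p\ge1$, and take $A_0$
diagonal with large, widely separated positive entries. Then $\hat\CH$ is block
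triangular with simple spectrum.

\emph{A local reduction.} For the other cases, start from the point with
$A_0=\diag(1,\dots,d_x)$ and all other parameters zero. The eigenvalues there are
$\pm1,\dots,\pm d_x$. On a small ball around this point, the eigenvalues near $j$
of any sum of blocks have an analytic discriminant. A product of non-zero analytic
functions is non-zero. By (H1), it thus suffices to prove the following for each
$j\in\{1,\dots,d_x\}$ and each sum of at most two inequivalent blocks: the
eigenvalues near $j$ are distinct somewhere in the ball.

\emph{Property (R1) under (iii).} Set $[A_1]_{jj}=\varepsilon$, $Q_{jj}=q$ and
$[B_0]_{j1}=b$, all small. The eigenvalues near $j$ solve
\[
 \det\bigl[(s+j+\varepsilon\hat M_1^*)(s-j-\varepsilon\hat M_1)-qb^2I\bigr]=0 .
\]
With $\mu=(j^2+qb^2)^{1/2}$, they equal $\mu+\varepsilon z+o(\varepsilon)$, where
$z$ runs over the eigenvalues of
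$[(\mu+j)\hat M_1-(\mu-j)\hat M_1^*]/(2\mu)$. The discriminant of
$\hat M_1+c\hat M_1^*$ is a polynomial in $c$ that is non-zero at $c=1$. So these
$z$ are distinct for all but finitely many small values of $qb^2$.

\emph{Property (R1) for $d_x,d_u\ge4\kappa^2$.} Let $(M_p,G)$ be the chosen sum
of blocks. We grow a rooted tree whose vertices carry a kind (state or costate)
and a matrix. The root is a state vertex with matrix $I$. A state vertex with
matrix $Z$ may have state children $M_pZ$ and a costate child $GZ$. A costate
vertex with matrix $Z$ may have costate children $M_p^*Z$ and a state child $Z$.
Add a child whenever its matrix is outside the span of the existing matrices of
its kind. All matrices are block diagonal, so the process stops with at most
$4\kappa^2$ vertices.

The spans $X$ and $Y$ of the state and costate matrices then
satisfy~\eqref{eq:four} under left multiplication. Left multiplication is a
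direct sum of copies of $(M_p,G)$. By Lemma~\ref{lem:inv}, $X$ is invariant under
$M_p$, $M_p^*$ and $G$. Since $I\in X$, it contains all block-diagonal matrices.
So some combination $Z=\sum_ac_aZ_a$ of the matrices $Z_a$ of the state vertices
has simple spectrum.

Label the vertices by distinct indices in $\{1,\dots,d_x\}$, giving the root the
label $j$. Fix a small $\eta>0$. For each edge from a parent $a$ to a child $b$,
set the following entries, where $S=B_0B_0^\TR$:
\[
\begin{array}{ll}
 \text{state to state: }[A_p]_{ba}=\eta, &
 \text{state to costate: }Q_{ab}=Q_{ba}=-\eta,\\
 \text{costate to costate: }[A_p]_{ab}=-\eta,\quad &
 \text{costate to state: }S_{ab}=S_{ba}=-\eta .
\end{array}
\]
The symmetric matrix $S$ has rank at most $d_u$, so it has a complex factor $B_0$
of order $\sqrt\eta$. Finally, add a small number $\rho_a$ to $[A_0]_{ja}$ for
each state vertex $a$.

Each index has a state coordinate and a costate coordinate in $\CH$, and each
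vertex uses the one of its kind. Every entry above joins two used coordinates,
and its second occurrence in~\eqref{eq:ham} joins the corresponding unused ones.
So $\CH$ splits into a used part and an unused part. The eigenvalues near $j$
belong to the used part. Eliminating the non-root vertices shows that they solve
\[
 \det\Bigl[(s-j)I-\sum_a\rho_ah_a(s)Z_a\Bigr]=0 .
\]
Here $h_a(s)$ is the product of $\eta/(s\mp b)$ over the non-root vertices $b$ on
the path to $a$, with the upper sign for state vertices. Take
$\rho_a=\varepsilon c_a/h_a(j)$. The solutions are
$j+\varepsilon z+o(\varepsilon)$, where $z$ runs over the eigenvalues of $Z$.
They are distinct for small $\varepsilon\ne0$.
\end{proof}

\begin{lemma}\label{lem:sym}
Let $\delta$ be regular and fix a block. Let $\varphi(s,\theta)$ be an
irreducible factor of $\det(s-\CH(\theta))$ in $\BC[s,\theta]$, monic in $s$. For
real $\theta$, the roots of $\varphi$ are invariant under $s\mapsto-\bar s$.
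\end{lemma}
\begin{proof}
Put $\varphi^\dagger(s,\theta)=\pm\overline{\varphi(-\bar s,\bar\theta)}$, with
the sign that makes it monic. We must show that $\varphi=\varphi^\dagger$. Let
$\varphi_0$ be $\varphi$ with $Q$ set to zero.

Replace $Q$ by $\gamma Q$ in~\eqref{eq:return}. Since $F^*(G\otimes Q)F$ is
Hermitian, the result is a polynomial in $\gamma$ whose roots are real and
non-zero. The same holds for its factor $\varphi$. Hence $\varphi/\varphi_0$ is
real for real $\theta$ and almost all imaginary $s$. Thus
$\varphi\varphi_0^\dagger=\varphi^\dagger\varphi_0$ on a Zariski-dense set, and so
identically.

Suppose $\varphi\ne\varphi^\dagger$. Then $\varphi$ divides $\varphi_0$, which
divides $\det(s-\bA)\det(s+\bA^\sharp)$. So $\varphi$ divides one of these two
determinants. Take a real $\theta$ with $Q=I$ at which the block is controllable
and observable, and replace $A_0$ by $A_0+cI$. As $c$ runs through $\BR$, the
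roots of $\varphi$ pass from one half-plane to the other. Hence $\CH$ has an
imaginary eigenvalue for some $c$. But the shift preserves controllability and
observability, and the Hamiltonian matrix of a controllable and observable
problem has no imaginary eigenvalue. This is a contradiction.
\end{proof}

\subsection{Exchanging eigenvalues}
Let $\delta=\delta'+\delta''$ with $\delta'$ and $\delta''$ regular, and fix a
block of size $k$. At a block-diagonal parameter $\theta'\oplus\theta''$, we have
$\CH=\CH(\theta')\oplus\CH(\theta'')$. Let $\Delta$ range over the changes in
$\CH$ caused by adding arbitrary off-diagonal blocks to $A_0$. Let $\mu$ and
$\nu$ be simple eigenvalues of $\CH(\theta')$ and $\CH(\theta'')$, with right
eigenvectors $x',x''$ and left eigenvectors $y',y''$. Put
\[
 f=y'\Delta x'',\qquad g=y''\Delta x' .
\]
We say that $\mu$ and $\nu$ are \emph{linked} if neither of these linear
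functions of $\Delta$ is identically zero.

\begin{lemma}\label{lem:conn}
For almost every $(\theta',\theta'')$, the links form a connected graph on the
eigenvalues of $\CH(\theta'\oplus\theta'')$.
\end{lemma}
\begin{proof}
Let $V=\BC^k\oplus\BC^k$. Write a vector as
$x=\sum_a(\xi_a,\pi_a)\otimes e_a$, with state parts $\xi_a$ and costate parts
$\pi_a$. Call $(\xi_a,0)\in V$ and $(0,\pi_a)\in V$ its \emph{pieces}, and define
the pieces of row vectors in the same way. In $f$, one off-diagonal block of
$A_0$ pairs the state parts and the other pairs the costate parts. So $f\equiv0$
if and only if every piece of $y'$ annihilates every piece of $x''$. The
analogous statement holds for $g$.

For an irreducible factor $\varphi$ of the characteristic polynomial on
$\Theta(\delta')$, let $X_\varphi\subseteq V$ be the span of the pieces of the
eigenvectors for roots of $\varphi$, over all real $\theta'$ with simple
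spectrum. Define $X_\psi$ likewise for factors $\psi$ on $\Theta(\delta'')$. Call
$\varphi$ and $\psi$ \emph{adjacent} if $v^*\Omega w\ne0$ for some
$v\in X_\varphi$ and $w\in X_\psi$.

Let $\varphi$ and $\psi$ be adjacent. By (H2) and Lemma~\ref{lem:sym}, the variety
$\{\varphi(\mu,\theta')=\psi(\nu,\theta'')=0\}$ has a point with $f\not\equiv0$
and a point with $g\not\equiv0$. The variety is irreducible, being a product of
irreducible hypersurfaces. The conditions $f\equiv0$ and $g\equiv0$ are algebraic,
since the eigenvectors can be read from the adjugates of $\mu-\CH(\theta')$ and
$\nu-\CH(\theta'')$. They therefore define subvarieties of lower dimension. So,
for almost every $(\theta',\theta'')$, all roots of $\varphi$ are linked to all
roots of $\psi$.

It remains to show that adjacency connects the factors. Split the factors into
two groups with no adjacency between the groups. For group $i$, let $X_i'$ be the
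sum of its spaces $X_\varphi$ and $X_i''$ the sum of its spaces $X_\psi$.
Eigenvectors form a basis, so $X_1'+X_2'=X_1''+X_2''=V$. A vector of
$X_1'\cap X_2'$ is $\Omega$-orthogonal to both $X_2''$ and $X_1''$, so it is zero.
Hence $V=X_1'\oplus X_2'$.

It follows that $X_1'\otimes\BC^{d_x'}$ is exactly the span of the eigenvectors
of group~1, for each real $\theta'$ with simple spectrum. By continuity, it is
invariant under $\CH(\theta')$ for all real $\theta'$. By construction,
$X_1'=X\oplus Y$ with $X,Y\subseteq\BC^k$. Letting only one of $A_p$, $Q$, $B_0$
be non-zero gives~\eqref{eq:four}. By Lemma~\ref{lem:inv} and minimality of the
block, $X_1'$ is $0$ or $V$. After renaming the groups, we may take $X_1'=V$. Then
$X_2'=X_2''=0$, so group~2 is empty.
\end{proof}

\begin{lemma}\label{lem:swap}
For almost every $(\theta',\theta'')$ and each linked pair $\mu,\nu$, some loop
based at $\theta'\oplus\theta''$ exchanges $\mu$ with $\nu$, exchanges $-\mu$ with
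$-\nu$, and fixes all other eigenvalues of $\hat\CH$.
\end{lemma}
\begin{proof}
Let $c\cdot\theta''$ denote $(cA_p'',\sqrt cB_p'',cQ'')$, so that
$\hat\CH(c\cdot\theta'')=c\hat\CH(\theta'')$. By (R1) and (H1), the eigenvalues of
$\hat\CH(\theta')$ and of $\hat\CH(\theta'')$ are almost everywhere simple and
non-zero. Scaling then shows that $\hat\CH(\theta'\oplus\theta'')$ has simple
spectrum almost everywhere.

Put $c_0=\mu/\nu$. We claim that, almost everywhere, the only multiple
eigenvalues of $\hat\CH(\theta'\oplus c_0\cdot\theta'')$ are $\pm\mu$. Otherwise
$\mu_1/\mu=\nu_1/\nu$ holds identically for some local eigenvalue branches
$(\mu_1,\nu_1)\ne\pm(\mu,\nu)$. The two sides depend on different variables, so
they equal a constant $\rho\ne\pm1$. The resultant of the characteristic
polynomials of $\hat\CH(\theta')$ and $\rho\hat\CH(\theta')$ then vanishes
identically. This is false when $A_0'=I$ and the other parameters vanish, which
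proves the claim.

Choose $\Delta$ with $fg\ne0$, and perturb $\theta'\oplus c\cdot\theta''$ by
$\varepsilon$ times the corresponding change of $A_0$. By analytic reduction at a
semisimple eigenvalue \cite[Chapter~II]{kato}, the two eigenvalues near $\mu$ are
those of an analytic matrix
\[
 \mu I+\begin{bmatrix}0&\varepsilon f\\ \varepsilon g&(c-c_0)\nu\end{bmatrix}
 +O(|\varepsilon|^2+|c-c_0|^2),
\]
where we normalize $y'x'=y''x''=1$. For $c=c_0+\varepsilon z$ with $z$ bounded,
its discriminant is $\varepsilon^2(\nu^2z^2+4fg+O(\varepsilon))$. For small
$\varepsilon\ne0$, this has a simple zero in $z$. A circle around that zero
exchanges the two eigenvalues, and by (H1) it exchanges their negatives. All other
eigenvalues stay simple near $(c,\varepsilon)=(c_0,0)$, so they are fixed.

To join this circle to the base point, move $c$ from $1$ to a point near $c_0$
with $\varepsilon=0$, avoiding $0$ and the finitely many collisions. Along this
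path the two eigenvalues are $\mu$ and $c\nu$. Then move to the circle within a
small neighborhood of $(c_0,0)$, avoiding the zeros of the discriminant.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:gal}}
Put $N=k_\ell d_x$.

\emph{Real blocks of size one.} Let $A_0$ be the upper shift matrix, let
$B_0=[e_N,0,\dots,0]$ and $Q=\diag(q_1,\dots,q_N)$, and let the other parameters
vanish. Then~\eqref{eq:return} gives the polynomial identity
\[
 \det(s-\CH^\ell)=s^{2N}\Bigl(1+G^\ell\sum_{i=1}^Nq_i(-s^2)^{i-N-1}\Bigr).
\]
Since $G^\ell>0$, this is an arbitrary monic even polynomial of degree $2N$. So
the generic spectrum $\{\pm\mu_1,\dots,\pm\mu_N\}$ is simple, and $\Gamma$ induces
all signed permutations on it.

\emph{Separating the blocks under (C1).} Take
$A_0=\diag(a_0,\nu_2,\dots,\nu_N)$ with large distinct positive $\nu_j$. Take
$A_p=a_pe_1e_1^\TR$ and $B_p=0$ for $p\ge1$, $B_0=[e_1,0,\dots,0]$ and
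$Q=qe_1e_1^\TR$. The eigenvalues of $\CH^\ell$ are $\pm\nu_j$ and
$\pm\sqrt{G^\ell(q-\zeta_\ell)}$, where
\[
 \zeta_\ell=-\Bigl(a_0+\sum_{p\geq1}a_pM_p^\ell\Bigr)^2\Big/G^\ell .
\]
The coefficients of $a_0^2$ and $a_0a_p$ in $\zeta_\ell$ determine the block. So
we can choose the $a_p$ to make the $\zeta_\ell$ distinct. A small circle in $q$
around $\zeta_\ell$ then exchanges one pair of eigenvalues of $\CH^\ell$ and fixes
the eigenvalues of all other blocks.

\emph{The cases (C2) and (C3).} By Lemma~\ref{lem:reg}, $(d_x,d_u)$ is a sum of
two regular pairs. Hence the generic spectrum is simple and
Lemmas~\ref{lem:conn} and~\ref{lem:swap} apply. If block $\ell$ is not
self-conjugate, the loops act on its $2N$ eigenvalues as the transpositions along
the edges of a connected graph. They generate all permutations.

Suppose instead that the block is self-conjugate and $k_\ell\ge2$, so $N\ge4$.
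The links connect the $N$ pairs $\{\pm\mu_i\}$. Choose a spanning tree on these
pairs, and choose the signs so that its loops generate all permutations of
$\mu_1,\dots,\mu_N$. The graph on all $2N$ eigenvalues is connected, so it also
has an edge from some $\mu_i$ to some $-\mu_j$. Here $j\ne i$, because $\mu_i$ and
$-\mu_i$ belong to the same summand, $\CH(\theta')$ or $\CH(\theta'')$. Together
these loops generate all signed permutations with an even number of sign changes.

\emph{Proof of (P1) and (P2).} For a block that is not self-conjugate, $W_\ell$
is a non-zero equivariant image of the sum-zero subspace of $\BQ^{2N}$. That
subspace is irreducible under all permutations, so the map is an isomorphism. Its
dimension is $2N-1\ge N$. A non-zero vector in it is not constant, and so it has
at least $2N$ rearrangements.

For a self-conjugate block, $W_\ell$ is a non-zero equivariant image of $\BQ^N$.
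The groups of signed permutations found above act irreducibly on $\BQ^N$, so again
the map is an isomorphism. A vector with $a$ non-zero entries, $0<a<N$, has an
orbit of size at least $\binom Na2^a\ge2N$. If $a=N$, the orbit has size at least
$2^N\ge2N$ when $k_\ell=1$, and at least $2^{N-1}\ge2N$ when $N\ge4$.

\emph{Proof of (P3).} Let $\Gamma_\ell$ be the normal subgroup of $\Gamma$ that
fixes every $W_h$, $h\ne\ell$, pointwise. In each case we have found a loop giving
an element of $\Gamma_\ell$ that exchanges two eigenvalues of $\CH^\ell$, and so
moves their difference. The vectors of $W_\ell$ fixed by $\Gamma_\ell$ thus form a
proper $\Gamma$-invariant subspace. By (P1), this subspace is zero.
\hfill$\square$

\end{document}
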